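# A DIRECT PROOF OF THE LOEWEN–ROCKAFELLAR CONDITIONS FOR THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the Euler–Lagrange, Hamiltonian and transversality conditions of Loewen and Rockafellar, for extended-real-valued Lagrangians that are convex in the velocity and epi-continuous in the state. The adjoint arc comes from Ekeland's principle and one needle variation of a smoothed distance function. The two adjoint inclusions are shown to be equivalent by comparing a Lipschitz function with its negative. The growth hypothesis is taken in the form used in the original proof, as a bound on normals to the epigraph of the Lagrangian. An example shows that under its literal, weaker wording an adjoint arc need not exist.

**Key words.** Problem of Bolza, Euler–Lagrange inclusion, Hamiltonian inclusion, bounded slope condition, Ekeland's principle

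**AMS subject classifications.** 49K05, 49K21, 49J52

## 1. Introduction

The generalized problem of Bolza is

$$(\mathcal P)\qquad \text{minimize }\ \Lambda[x]:=l(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over arcs, that is, absolutely continuous functions $x:[a,b]\to\mathbb R^n$. Constraints are expressed by letting $l$ and $L$ take the value $+\infty$. For $L$ convex in the velocity, and under continuity and growth hypotheses, Loewen and Rockafellar [11, Theorem 2.1] gave an Euler–Lagrange condition in which only the derivative of the adjoint arc is convexified. They also gave an equivalent condition in terms of the Hamiltonian

$$H(t,x,p):=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.$$

Their proof has three substantial components: a uniform criterion for Aubin continuity, the necessary conditions of [10] for unbounded differential inclusions, and Rockafellar's equivalence theorem [13].

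Later work opened other routes to the Euler–Lagrange inclusion. Ioffe [6] and Vinter and Zheng [15] reduce inclusion problems to nonsmooth problems with finite Lagrangians, of the kind treated by Ioffe and Rockafellar [9]; see [7, 8] for further development of this method. The result closest to the existence part of our theorem is Clarke's bounded slope theorem [3, Corollary 3.5.3]. It is obtained by deducing pseudo-Lipschitz and tempered growth properties and then applying the general necessary conditions of that memoir. These works also cover nonconvex problems, which are not considered here. Dualization of the adjoint inclusion was studied further in [6] and by Bessis, Ledyaev and Vinter [1].

The proof below invokes no earlier necessary conditions and no dualization theorem. It also dispenses with Aubin continuity, Lipschitz truncation of multifunctions, approximation of trajectories, and Gronwall estimates. We penalize the distance to the epigraph of $L$ in all its variables, the state included. This distance is automatically 1-Lipschitz, so the approximate adjoint arcs are automatically precompact. The growth hypothesis is then needed only to show that the limiting multipliers do not vanish. If they did, a quadratic term in the penalty would force the velocities uniformly into the region where that hypothesis applies.

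The individual devices are known. Distance penalties, combined with a shifted target or with Ekeland's principle, occur in Clarke [2], Mordukhovich [12] and Ioffe [6, 8]. Needle variations are classical. Quadratic regularization as a bridge between $L$ and $H$ comes from the work on dualization [13, 6, 1]. What is offered here is an arrangement of these devices that makes the intermediate theories unnecessary.

One point about the statement must be made at the outset. Hypothesis (H5) of [11] is worded as a bound on subgradients, but is used there as a bound on all normals to the epigraph near the reference point. The two are not equivalent, and *with the literal wording the existence assertion of the theorem is false*. We prove all the conclusions under the bound actually used in [11], called (H5\*) below. The equivalence and maximum conditions are proved under the literal wording as well. Section 5 contains the counterexample.

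## 2. The Main Result

Fix an arc $\bar x$ with $\Lambda[\bar x]$ finite and a number $\varepsilon>0$. Put

$$\Omega_t=\{x:|x-\bar x(t)|<\varepsilon\},\qquad \bar L(t)=L(t,\bar x(t),\dot{\bar x}(t)).$$

We write $\partial_P$, $\partial$ and $\partial^\infty$ for proximal, limiting and singular subgradients, $N$ for the limiting normal cone, and $\mathbb B$ for the closed unit ball. Subgradients and epigraphs of $L$ and $H$ are taken with $t$ fixed.

**THEOREM 2.1.** *Assume* (H1)–(H4) *and* (H5\*) *below, and suppose that $\Lambda[x]\ge\Lambda[\bar x]$ for all arcs with $x(t)\in\Omega_t$ on $[a,b]$. Then either some arc $p$ satisfies the normal conditions*

(a) $\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\}$ *a.e.,*

(b) $(p(a),-p(b))\in\partial l(\bar x(a),\bar x(b))$,

*or some nonzero arc $p$ satisfies the degenerate conditions*

(a$^\infty$) $\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in\partial^\infty L(t,\bar x(t),\dot{\bar x}(t))\}$ *a.e.,*

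(b$^\infty$) $(p(a),-p(b))\in\partial^\infty l(\bar x(a),\bar x(b))$.

*For every arc $p$, condition* (a) *is equivalent to*

(a′) $\dot p(t)\in\operatorname{co}\{w:(-w,\dot{\bar x}(t))\in\partial H(t,\bar x(t),p(t))\}$ *a.e.,*

*and each of them implies that, almost everywhere,*

(c) $p(t)\in\partial_vL(t,\bar x(t),\dot{\bar x}(t))=\operatorname{argmax}_q\{\langle q,\dot{\bar x}(t)\rangle-H(t,\bar x(t),q)\}$ *and*

$\quad\ \dot{\bar x}(t)\in\partial_pH(t,\bar x(t),p(t))=\operatorname{argmax}_v\{\langle p(t),v\rangle-L(t,\bar x(t),v)\}$.

*The equivalence and the implication remain valid with* (H5) *in place of* (H5\*).

**Hypotheses.** The functions $l$ and $L$ take values in $\mathbb R\cup\{\infty\}$.

(H1) $l$ is lower semicontinuous on $\Omega_a\times\Omega_b$.

(H2) $L$ is $\mathcal L\times\mathcal B$-measurable (Lebesgue in $t$, Borel in $(x,v)$).

(H3) $L(t,x,\cdot)$ is convex whenever $x\in\Omega_t$.

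(H4) For almost every $t$, $L(t,\cdot,\cdot)$ is lower semicontinuous on $\Omega_t\times\mathbb R^n$. Moreover, if $L(t,x,v)<\infty$ and $x_k\to x$ in $\Omega_t$, then $L(t,x_k,v_k)\to L(t,x,v)$ for some $v_k\to v$.

The growth hypothesis involves positive integrable functions $\delta$ and $\kappa$ with $\kappa/\delta$ essentially bounded.

(H5\*) For almost every $t$,
$$|w|\le\kappa(t)(\lambda+|p|)\quad\text{for all }(w,p,-\lambda)\in N_{\operatorname{epi}L(t,\cdot,\cdot)}(x,v,r)$$
at all points of the epigraph with $x\in\Omega_t$ and $|(v,r)-(\dot{\bar x}(t),\bar L(t))|<\delta(t)$.

This is the inequality from which Aubin continuity is derived at the end of [11, §3]. The hypothesis printed in [11] is its special case $r=L(t,x,v)$, $\lambda=1$:

(H5) For almost every $t$, one has $|w|\le\kappa(t)(1+|p|)$ for all $(w,p)\in\partial L(t,x,v)$ with $x\in\Omega_t$ and $|(v,L(t,x,v))-(\dot{\bar x}(t),\bar L(t))|<\delta(t)$.

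**Background.** Besides elementary real and convex analysis, we use four textbook facts.

(F1) If $J\ge0$ is lower semicontinuous on a complete metric space, $\sigma>0$ and $J(\xi_0)\le2\sigma^2$, then some $\xi$ with $d(\xi,\xi_0)\le2\sigma$ minimizes $J+\sigma d(\cdot,\xi)$ [5].

(F2) If $C(t)\subseteq\mathbb R^m$ is nonempty and closed, with $\mathcal L\times\mathcal B$-measurable graph, and $z(\cdot)$ is measurable, then a nearest point to $z(t)$ in $C(t)$ can be chosen measurably [14, Chapter 14].

(F3) Let $f$ be lower semicontinuous and finite at $z$. Then $\zeta\in\partial f(z)$ if and only if $(\zeta,-1)\in N_{\operatorname{epi}f}(z,f(z))$, and $\zeta\in\partial^\infty f(z)$ if and only if $(\zeta,0)$ lies in that cone. Normals to an epigraph have nonpositive last component [14, Chapter 8].

(F4) A continuous function whose proximal subgradients are bounded on an open ball is Lipschitz there. If $\varphi$ is Lipschitz near $x$, then $\operatorname{co}\partial(-\varphi)(x)=-\operatorname{co}\partial\varphi(x)$ [4, Chapters 1 and 2].

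## 3. Proof of the Main Result

The following familiar observation will be used twice.

**LEMMA 3.1.** *If $w_k:[0,1]\to\mathbb R^m$ are uniformly bounded and converge weakly in $L^2$ to $w$, then for almost every $t$ the vector $w(t)$ lies in the convex hull of the cluster points of $(w_k(t))$.*

*Proof.* For every vector $y$ and measurable set $S$, Fatou's lemma gives $\int_S\langle y,w\rangle\le\int_S\limsup_k\langle y,w_k\rangle$. Hence, off one null set, $\langle y,w(t)\rangle\le\limsup_k\langle y,w_k(t)\rangle$ for all rational $y$. The right side is the support function of the compact set of cluster points, so the claim follows by separation. ∎

**Normalization.** Let $\omega=\delta/\int_a^b\delta$ and $\tau(t)=\int_a^t\omega$. Since $\omega>0$, both $\tau$ and its inverse are absolutely continuous. Use $\tau$ as the time variable, subtract $\bar x$ from the state and the optimal endpoint cost from $l$, and replace $L$ by

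$$\tilde L(\tau(t),x,v)=\big[L(t,\bar x(t)+x,\dot{\bar x}(t)+\omega(t)v)-\bar L(t)\big]/\omega(t).$$

Normals $(w,p,-\lambda)$ to the old epigraph correspond to normals $(w/\omega,p,-\lambda)$ to the new one. Thus an adjoint arc $\tilde p$ for the new problem gives the adjoint arc $\tilde p\circ\tau$ for the old one. In (H5\*), $\delta$ becomes the constant $\delta/\omega$ and $\kappa$ becomes the essentially bounded function $\kappa/\omega$.

We may therefore assume that $[a,b]=[0,1]$, $\bar x=0$ and $l(0,0)=L(t,0,0)=0$. We may also assume that there are constants $K$ and $\rho\in(0,\varepsilon)$ such that, for almost every $t$,

$$|\alpha|\le K|\beta|\quad\text{whenever }(\alpha,\beta)\in N_{\operatorname{epi}L(t,\cdot,\cdot)}(z),\ |z|<\rho.\tag{3.1}$$

Here $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^{n+1}$. Define

$$C(t)=\operatorname{epi}L(t,\cdot,\cdot)\cap\rho\mathbb B,\qquad D=\operatorname{epi}l\cap\rho\mathbb B,$$

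with $C(t)=\{0\}$ on the exceptional null set. These are compact subsets of $\mathbb R^{2n+1}$ containing $0$.

**Step 1: A positive gap.** Let $X$ consist of the pairs $\xi=(x_0,u)$, where $x_0\in\mathbb R^n$, the function $u=(v,r):[0,1]\to\mathbb R^n\times\mathbb R$ is measurable, $|x_0|\le1$, and $|u(t)|\le1$ a.e. This set is complete for the norm $\|\xi\|=|x_0|+\int|u|$. Fix $\sigma\in(0,1/2)$ and associate with $\xi$

$$x(t)=x_0+\int_0^tv,\qquad z(t)=(x(t),u(t)),\qquad e=\Big(x(0),\,x(1),\,-\sigma^2-\int_0^1r\Big).$$

Writing $d_S$ for the distance to a set $S$, we claim that

$$m:=\inf_{\xi\in X}\Big\{d_D(e)+\int_0^1d_{C(t)}(z(t))\,dt\Big\}>0.$$

Otherwise some minimizing sequence has $u_k\to u$ weakly in $L^2$, $x_k\to x$ uniformly, $e_k\to e\in D$, and $d_{C(t)}(z_k(t))\to0$ a.e. The cluster points of $(u_k(t))$ then lie in $\{u':(x(t),u')\in C(t)\}$, which is convex by (H3). Lemma 3.1 gives $z(t)\in C(t)$ a.e. Thus $|x(t)|\le\rho<\varepsilon$ for all $t$, and

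$$\Lambda[x]\le\Big(-\sigma^2-\int_0^1r\Big)+\int_0^1r<0,$$

contrary to optimality. This proves the claim. Taking $\xi=0$ shows also that $m\le\sigma^2$.

**Step 2: The penalized problem.** Put $\eta=m/3$ and $\theta(y)=(|y|^2+\eta^2)^{1/2}$. For $S=D$ or $S=C(t)$, let

$$f_S(z)=\min_{c\in S}\theta(z-c)=(d_S(z)^2+\eta^2)^{1/2}.$$

This function is 1-Lipschitz, and $f_S\ge\eta=f_S(0)$. Let $c$ be a nearest point to $z$ in $S$. Then $|c|\le2|z|$, because $0\in S$. The vector

$$\nu=\nabla\theta(z-c)=(z-c)/\theta(z-c)$$

is a proximal normal to $S$ at $c$. It satisfies $|\nu|\le1$, and $|\nu|\ge1/2$ if $d_S(z)\ge\eta$. Since the Hessian of $\theta$ is bounded by $1/\eta$,

$$f_S(z+y)\le\theta(z+y-c)\le f_S(z)+\langle\nu,y\rangle+|y|^2/(2\eta)\quad\text{for all }y.\tag{3.2}$$

The functional

$$J(\xi)=f_D(e)+\int_0^1\big[f_{C(t)}(z(t))+|u(t)|^2\big]\,dt$$

is continuous and nonnegative on $X$, and $J(0)\le\sigma^2+2\eta\le2\sigma^2$. By (F1), some $\xi$ with $\|\xi\|\le2\sigma$ minimizes $J+\sigma\|\cdot-\xi\|$. From now on $x,u,z,e$ refer to this $\xi$. In particular $|x(t)|\le2\sigma<1$.

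Choose nearest points to $z(t)$ in $C(t)$, measurably by (F2), and to $e$ in $D$. Write the corresponding normals as

$$\nu(t)=(\alpha(t),\beta(t)),\qquad\nu_0=(\pi_0,\pi_1,-\lambda).$$

Since $m>2\eta$, either $d_D(e)\ge\eta$ or $d_{C(t)}(z(t))\ge\eta$ on a set of positive measure. Therefore

$$\max\{|\nu_0|,\|\nu\|_\infty\}\ge1/2.\tag{3.3}$$

**Step 3: Variations.** Define

$$p(t)=-\pi_1-\int_t^1\alpha,\qquad P(t)=(p(t),-\lambda).$$

Suppose that a change in $\xi$ changes $x,u,e$ by $h,\Delta u,\Delta e$. Integration by parts gives

$$\langle\nu_0,\Delta e\rangle+\int_0^1\langle\alpha,h\rangle=\langle\pi_0-p(0),h(0)\rangle-\int_0^1\langle P,\Delta u\rangle.\tag{3.4}$$

In this step $\sigma$ and $\eta$ are fixed, and the $O$-terms may depend on them.

First take $\Delta u=0$ and $h$ a small constant. Minimality, (3.2) and (3.4) give $0\le\langle\pi_0-p(0),h\rangle+\sigma|h|+O(|h|^2)$. As $p(1)=-\pi_1$, it follows that

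$$|\nu_0-(p(0),-p(1),-\lambda)|\le\sigma.\tag{3.5}$$

Next keep $x_0$ fixed, and replace $u$ by a constant $u'\in\mathbb B$ on $I=[s,s+\mu]$. Then $|h(t)|\le2\mu$ and $|\Delta e|\le2\mu$. Apply (3.2) to the endpoint term and to the integrand off $I$. On $I$, use the Lipschitz estimate

$$f_{C(t)}(x+h,u')\le f_{C(t)}(x,u')+\langle\alpha,h\rangle+4\mu.$$

With $G(t,u')=f_{C(t)}(x(t),u')+|u'|^2-\langle P(t),u'\rangle$, minimality and (3.4) yield

$$0\le\int_I\big[G(t,u')-G(t,u(t))+\sigma|u'-u(t)|\big]\,dt+O(\mu^2).$$

Divide by $\mu$ and apply Lebesgue's differentiation theorem for each $u'$ in a countable dense subset of $\mathbb B$. By continuity in $u'$, almost every $t$ satisfies

$$G(t,u(t))\le G(t,u')+\sigma|u'-u(t)|\quad\text{for all }u'\in\mathbb B.$$

We draw two consequences. Taking $u'$ near $u(t)$ and using (3.2) gives

$$|\beta(t)+2u(t)-P(t)|\le\sigma\quad\text{for almost every $t$ with }|u(t)|<1.\tag{3.6}$$

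Taking $u'=0$, and noting that $G(t,0)\le\eta+2\sigma$ and $G(t,u(t))\ge\eta+|u(t)|^2-|P(t)|$, gives

$$|u(t)|^2\le|P(t)|+3\sigma\quad\text{a.e.}\tag{3.7}$$

**Step 4: The limit.** Carry out this construction for a sequence $\sigma_k\downarrow0$, and index the resulting objects by $k$. We have $|p_k|\le2$, $|\dot p_k|=|\alpha_k|\le1$, $|\lambda_k|\le1$ and $\|\xi_k\|\to0$. Along a subsequence, therefore,

$$p_k\to p\ \text{uniformly},\quad\alpha_k\to\dot p\ \text{weakly in }L^2,\quad\lambda_k\to\lambda,\quad u_k\to0\ \text{a.e.}$$

Since $e_k\to0$ and $z_k(t)\to0$ a.e., the chosen nearest points also tend to $0$. Near $0$, the sets $D$ and $C(t)$ coincide with the epigraphs. Thus (3.5) gives

$$(p(0),-p(1),-\lambda)\in N_{\operatorname{epi}l}(0),\tag{3.8}$$

and in particular $\lambda\ge0$. By (3.6), $\beta_k(t)\to(p(t),-\lambda)$ a.e. For such $t$, each cluster point $w$ of $(\alpha_k(t))$ makes $(w,p(t),-\lambda)$ a limiting normal at $0$. Lemma 3.1 gives

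$$\dot p(t)\in\operatorname{co}\{w:(w,p(t),-\lambda)\in N_{\operatorname{epi}L(t,\cdot,\cdot)}(0)\}\quad\text{a.e.}\tag{3.9}$$

Suppose that $\lambda=0$ and $p\equiv0$. Then $P_k\to0$ uniformly, so $\|u_k\|_\infty\to0$ by (3.7), and hence $\|\beta_k\|_\infty\to0$ by (3.6). The nearest points in $C(t)$ now tend to $0$ in $L^\infty$. Thus (3.1) applies for large $k$ and gives $\|\alpha_k\|_\infty\to0$. Finally, $\nu_{0,k}\to0$ by (3.5). These limits contradict (3.3).

Now apply (F3) to (3.8) and (3.9). If $\lambda>0$, the arc $p/\lambda$ satisfies (a) and (b). If $\lambda=0$, the arc $p$ is nonzero and satisfies (a$^\infty$) and (b$^\infty$).

The remaining assertions follow by applying Theorem 4.1 below to the original Lagrangian at almost every $t$, which requires only (H3), (H4) and (H5). That theorem identifies the right sides of (a) and (a′). It also shows that they are empty unless

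$$L(t,\bar x(t),\dot{\bar x}(t))+H(t,\bar x(t),p(t))=\langle p(t),\dot{\bar x}(t)\rangle.$$

For a closed proper convex function and its conjugate, this equality is equivalent to (c). ∎

## 4. On the Equivalence of the Adjoint Inclusions

This section is independent of Section 3, and time plays no role in it. The result is the case of Rockafellar's theorem [13] that Theorem 2.1 requires.

**THEOREM 4.1.** *Let $U\subseteq\mathbb R^n$ be open, and let $L:U\times\mathbb R^n\to\mathbb R\cup\{\infty\}$ have the properties in* (H3) *and* (H4). *Suppose that $L(\bar x,\bar v)$ is finite, and that $|w|\le\kappa(1+|p|)$ whenever $(w,p)\in\partial L(x,v)$ and $(x,v,L(x,v))$ is near $(\bar x,\bar v,L(\bar x,\bar v))$. Then for every $\bar p$,*

$$\operatorname{co}\{w:(w,\bar p)\in\partial L(\bar x,\bar v)\}=\operatorname{co}\{w:(-w,\bar v)\in\partial H(\bar x,\bar p)\}.$$

*Both sets are empty unless $L(\bar x,\bar v)+H(\bar x,\bar p)=\langle\bar p,\bar v\rangle$.*

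*Proof.* By (H4) we may shrink $U$ around $\bar x$ so that each $L(x,\cdot)$ is proper. If $(x_k,p_k)\to(x,p)$ and $L(x,v)<\infty$, the sequence $v_k$ from (H4) shows that $\liminf H(x_k,p_k)\ge\langle p,v\rangle-L(x,v)$. Hence $H$ is lower semicontinuous. In view of Fenchel's inequality, the set

$$\Gamma=\{(x,v,p):L(x,v)+H(x,p)=\langle p,v\rangle\}$$

is closed in $U\times\mathbb R^{2n}$. On $\Gamma$, the functions $L$ and $H$ are finite and lower semicontinuous with continuous sum. Both are therefore continuous relative to $\Gamma$.

For $\gamma=(x,v,p)$ put

$$A(\gamma)=\{w:(w,p)\in\partial L(x,v)\},\qquad B(\gamma)=\{w:(-w,v)\in\partial H(x,p)\},$$

and define $A_P$ and $B_P$ in the same way with proximal subgradients. By convexity in the second variable, $A_P$ and $B_P$ are empty off $\Gamma$. Since function values converge automatically along $\Gamma$, the graphs of $A$ and $B$ are the closures, over $U$, of the graphs of $A_P$ and $B_P$. In particular $A$ and $B$ are empty off $\Gamma$.

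We may thus assume that $\bar\gamma=(\bar x,\bar v,\bar p)\in\Gamma$. The growth assumption provides a constant $R$ and a relatively open neighbourhood $W$ of $\bar\gamma$ in $\Gamma$ on which $A(\gamma)\subseteq R\mathbb B$.

**Claim.** *For every $\gamma\in W$, one has $A_P(\gamma)\subseteq\operatorname{co}B(\gamma)$ and $B_P(\gamma)\subseteq\operatorname{co}A(\gamma)$.*

Fix $\gamma=(x,v,p)\in W$ and $s>0$. For $y\in U$ define

$$\begin{aligned}\varphi(y)&=\min_u\Big\{L(y,u)-\langle p,u-v\rangle+\frac s2|u-v|^2\Big\},\\ \psi(y)&=\min_q\Big\{H(y,q)-\langle q,v\rangle+\frac1{2s}|q-p|^2\Big\}.\end{aligned}$$

Call the first objective $g(y,u)$. It has a unique minimizer $u(y)$, characterized by

$$q(y):=p-s(u(y)-v)\in\partial_vL(y,u(y)).$$

Thus $\gamma(y):=(y,u(y),q(y))$ belongs to $\Gamma$, and $\gamma(x)=\gamma$. The equivalent relation $u(y)\in\partial_pH(y,q(y))$ says that $q(y)$ attains the second minimum. Adding the two values gives

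$$\varphi(y)+\psi(y)=\langle q(y)-p,u(y)-v\rangle+s|u(y)-v|^2=0.$$

The map $u(\cdot)$ is continuous. To see this, let $y_k\to y$, and use (H4) to choose $u_k\to u(y)$ with $g(y_k,u_k)\to\varphi(y)$. Suppose that $|u(y_k)-u_k|\ge d>0$ along a subsequence. Let $u_k'$ be the point at distance $d$ from $u_k$ on the segment to $u(y_k)$. Convexity gives $g(y_k,u_k')\le g(y_k,u_k)$. By lower semicontinuity, a cluster point of $(u_k')$ is then a second minimizer of $g(y,\cdot)$, which is impossible. It follows that $\gamma(\cdot)$, $\varphi$ and $\psi$ are continuous.

If $w\in\partial_P\varphi(y)$, then $(w,0)\in\partial_Pg(y,u(y))$, because $g\ge\varphi$ with equality at that point. Removing the linear and quadratic terms gives $(w,q(y))\in\partial_PL(y,u(y))$. The same reasoning applies to $\psi$, so

$$\partial_P\varphi(y)\subseteq A_P(\gamma(y)),\qquad-\partial_P\psi(y)\subseteq B_P(\gamma(y)).$$

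For $y$ near $x$ we have $\gamma(y)\in W$, so $\varphi=-\psi$ is Lipschitz near $x$ by (F4). Letting $y\to x$ in these inclusions and using (F4) again, we obtain

$$\operatorname{co}\partial\varphi(x)=-\operatorname{co}\partial\psi(x)\subseteq\operatorname{co}A(\gamma)\cap\operatorname{co}B(\gamma).\tag{4.1}$$

This holds for every $s>0$. Now let $w\in A_P(\gamma)$. For some $c>0$ and all $(y,u)$ near $(x,v)$,

$$L(y,u)\ge L(x,v)+\langle w,y-x\rangle+\langle p,u-v\rangle-c|y-x|^2-c|u-v|^2.$$

Choose $s=2c$ and substitute $u=u(y)$. For $y$ near $x$ this gives

$$\varphi(y)\ge\varphi(x)+\langle w,y-x\rangle-c|y-x|^2.$$

Hence $w\in\partial\varphi(x)\subseteq\operatorname{co}B(\gamma)$ by (4.1). If instead $w\in B_P(\gamma)$, with proximal constant $c$, choose $s=1/(2c)$ and substitute $q=q(y)$ in the proximal inequality for $H$. This gives

$$\psi(y)\ge\psi(x)-\langle w,y-x\rangle-c|y-x|^2,$$

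so $w\in-\partial\psi(x)\subseteq\operatorname{co}A(\gamma)$. The claim is proved.

The claim shows that $B_P$, and therefore $B$, is also bounded by $R$ on $W$. Any $w\in A(\bar\gamma)$ is a limit of points $w_k\in A_P(\gamma_k)$ with $\gamma_k\to\bar\gamma$ in $W$. By the claim and Carathéodory's theorem, $w_k$ is a convex combination of $n+1$ points of $B(\gamma_k)\subseteq R\mathbb B$. Passing to a subsequence and using the closed graph of $B$ gives $w\in\operatorname{co}B(\bar\gamma)$. Exchanging $A$ and $B$ gives $B(\bar\gamma)\subseteq\operatorname{co}A(\bar\gamma)$. ∎

## 5. The Two Forms of the Growth Hypothesis

At points with $r=L(t,x,v)$, the inequality in (H5\*) follows from (H5), because singular subgradients are limits of rescaled subgradients. The two hypotheses therefore agree when $L(t,\cdot,\cdot)$ is finite and continuous, since all other points of the epigraph are then interior.

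In general, a proximal normal at $(x,v,r)$ with $r>L(t,x,v)$ is horizontal, and is also a proximal normal at $(x,v,L(t,x,v))$. Consequently (H5\*) holds if the subgradient inequality in (H5) is required whenever $x\in\Omega_t$ and

$$\big|\big(v-\dot{\bar x}(t),\,[L(t,x,v)-\bar L(t)]_+\big)\big|<\delta(t),$$

where $[\cdot]_+$ denotes the positive part.

Without the positive part, (H5) says nothing about a vertical wall of the epigraph whose foot lies below the prescribed ball. The argument in [11, §3] approximates a normal at $(x,v,r)$ by nonhorizontal proximal normals at nearby points, and this need not be possible on such a wall. The conclusion itself can then fail.

**PROPOSITION 5.1.** *There is a problem satisfying* (H1)–(H5) *at a global minimizer for which neither the normal nor the degenerate conditions hold.*

*Proof.* Let $M:[0,1]\to[1,\infty)$ be measurable and not integrable on any nondegenerate interval. For instance, enumerate the rationals in $[0,1]$ as $(t_j)$ and take

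$$M(t)=1+\Big(\sum_j2^{-j}|t-t_j|^{-1/2}\Big)^2,$$

reset to $1$ on the null set where the sum is infinite. Let $n=1$, $l=0$, $\bar x=0$ and $\varepsilon=\delta=\kappa=1$. Define

$$g(t,x)=|x|-\frac1{M(t)}+\big[M(t)|x|-3\big]_+,\qquad L(t,x,v)=\begin{cases}\max\{-M(t)v,-2\}&\text{if }v\ge g(t,x),\\ \infty&\text{otherwise.}\end{cases}$$

Hypotheses (H1)–(H3) and lower semicontinuity are immediate. For the rest of (H4), take $v_k=v+g(t,x_k)-g(t,x)$.

To check (H5), suppose that $|(v,L(t,x,v))|<1$. Then $g(t,x)\le v<1/M(t)$, so $M(t)|x|<2$. Near such a point, $L(t,\cdot,\cdot)$ equals $-M(t)v$ plus the indicator of the convex set $\{v\ge|x|-1/M(t)\}$. Its subgradients have the form $(w,p)=(\mu\zeta,-M(t)-\mu)$ with $\mu\ge0$ and $|\zeta|\le1$. Thus $|w|\le|p|$, and (H5) holds.

Since $L\ge-2$, the cost is well defined for every arc. If it is finite, then $\dot x\ge M|x|-4$ a.e. Were $x$ nonzero somewhere, $M$ would be integrable on an interval. Hence $\bar x=0$ is the only arc of finite cost, and is the global minimizer.

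Finally, for each $t$ we have $L(t,x,v)=-M(t)v$ near $(0,0)$. Therefore

$$\partial L(t,0,0)=\{(0,-M(t))\},\qquad\partial^\infty L(t,0,0)=\{(0,0)\}.$$

Condition (a) forces $p=-M$ a.e., which no arc satisfies. Condition (a$^\infty$) forces $p\equiv0$. ∎
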